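\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\pA}{\pmb{A}}
\newcommand{\pB}{\pmb{B}}
\newcommand{\pI}{\pmb{I}}
\newcommand{\pW}{\pmb{W}}
\newcommand{\pe}{\pmb{e}}
\newcommand{\pu}{\pmb{u}}
\newcommand{\pv}{\pmb{v}}
\newcommand{\pw}{\pmb{w}}
\newcommand{\px}{\pmb{x}}
\newcommand{\py}{\pmb{y}}
\newcommand{\hx}{\hat{\pmb{x}}}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mri}{\mathrm{i}}
\newcommand{\mrd}{\mathrm{d}}

\title{A Short Proof and the Exact Range of Risk Divergence\\ for Trigonometric Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-squares recovery of the $N$ coefficients of a trigonometric polynomial from noisy values at $m$ independent uniform nodes. The main theorem of Xu and Shen states that the expected reconstruction risk is infinite. Their proof uses a second-moment analysis of the minimal spacing and is valid for $2\le m\le N$. We prove divergence in the larger range $2\le m\le 2N-1$ by one application of Taylor's formula. This is the full range in which the theorem is true: although it was stated without restriction on $m$ and $N$, a separate elementary argument shows that the risk is finite in all other cases. We also give short proofs of the companion results for jittered sampling.
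\end{abstract}

\noindent\textbf{Keywords:} Trigonometric Polynomials, Expected Reconstruction Risk, Random Vandermonde Matrices, Negative Moments

\section{Introduction}
Fitting a trigonometric polynomial to scattered data is a basic step in nonuniform Fourier analysis and signal reconstruction. With enough random nodes, the fit is stable with high probability \cite{BG}. Its mean squared error can nevertheless be infinite, because rare configurations amplify the noise without bound. This paper explains by a dimension count when that happens.

\subsection{Sampling Models}
Let $\Gamma=\{-q,\dots,q\}$ and $N=2q+1$. To a vector $\px\in\mbC^N$ we attach the polynomial
\[
f_{\px}(t)=\sum_{k\in\Gamma}x_k e^{2\pi\mri kt}.
\]
Following \cite{BG,XS}, we draw the nodes $t_1,\dots,t_m$ in one of two ways:
\begin{itemize}
\item[(a)] independently and uniformly from $[0,1)$;
\item[(b)] as $t_l=\frac{l-1}{m}+\delta_l$, with independent jitters $\delta_l$ uniform on $(0,T)$, where $T\le 1/m$.
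\end{itemize}
The sampling matrix $\pA\in\mbC^{m\times N}$ has entries $A_{l,k}=e^{2\pi\mri kt_l}$, so that $(\pA\px)_l=f_{\px}(t_l)$. We observe $\py=\pA\px+\pe$. The signal, the noise and the nodes are independent, with $\mbE[\px\px^*]=\pI_N$ and $\mbE[\pe\pe^*]=\frac{\epsilon^2}{m}\pI_m$ for some $\epsilon>0$. The estimator and its expected risk are
\[
\hx=\pA^\dagger\py,\qquad R=\mbE\|\hx-\px\|^2 .
\]
We put $r=\min\{m,N\}$ and write $\sigma_1\ge\dots\ge\sigma_r$ for the singular values of $\pA$.

\subsection{Problem Set-up}
The main theorem of Xu and Shen \cite[Theorem 6]{XS} asserts that under model (a)
\begin{equation}\label{eq:claim}
\mbE[\sigma_r^{-2}]=+\infty\qquad\text{and}\qquad R=+\infty .
\end{equation}
Their proof has three steps. It bounds $\sigma_r$ by $CN^{3/2}\Delta_{\min}$, where $\Delta_{\min}$ is the smallest distance between two nodes. It estimates the distribution of $\Delta_{\min}$ by counting close pairs and applying the Paley--Zygmund inequality. It then integrates the resulting tail bound.

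The statement in \cite{XS} places no condition on $m$ and $N$, but the first step \cite[Proposition 5]{XS} requires $m\le N$. Indeed, let $m>N$ and let $N$ of the nodes be equidistant. Then $\sigma_r\ge\sqrt N$ wherever the other nodes lie, while $\Delta_{\min}$ can be arbitrarily small. A proof of \eqref{eq:claim} at full strength therefore needs a different mechanism for $m>N$, and it must identify the pairs $(m,N)$ for which \eqref{eq:claim} holds.

\subsection{Contribution}
We prove that
\[
\text{\eqref{eq:claim} holds if and only if}\quad 2\le m\le 2N-1 .
\]
The proof of divergence (Theorem \ref{thm:div}) tests $\pA$ on a polynomial with a zero of order $r-1$ at $t_1$. This gives $\sigma_r\le C\|\pu\|^{r-1}$, where $\pu\in\mathbb R^{m-1}$ lists the offsets of the other nodes from $t_1$. The function $\|\pu\|^{-2(r-1)}$ is not integrable at the origin when $2(r-1)\ge m-1$, and the theorem follows. No spacing estimate, probabilistic inequality or formula for an inverse matrix is needed. Wide, square and tall matrices are treated together.

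The remaining results are complements, and the proof of divergence uses none of them. Theorem \ref{thm:fin} shows that \eqref{eq:claim} is false outside the above range. Theorems \ref{thm:full} and \ref{thm:small} treat model (b).

\subsection{Related Work}
The closest result before \cite{XS} is due to Tucci and Whiting \cite[Theorem 3]{TW}. They proved divergence for $m=N$ by integrating one entry of the explicit inverse of a square Vandermonde matrix. They also bounded the smallest singular value through a close pair of nodes \cite[Section 5]{TW}. The argument of \cite{XS} can be shortened by following one fixed pair, but it then remains confined to $m\le N$. In statistics, Seifert and Gasser \cite{SG} showed that local polynomial fits can have infinite unconditional variance, and Mourtada \cite{Mou} studied expected least-squares risk through the lower tail of the sample covariance matrix.

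Our deterministic tools are classical. Vanishing moments and low-rank expansions are standard ways to bound singular values of clustered Fourier matrices from above; see Donoho \cite{Don}, Li and Liao \cite{LL}, and Barnett \cite{Bar}. In particular, Batenkov, Diederichs, Goldman and Yomdin \cite[Theorem 2.3]{BDGY} show that $\sigma_j$ has order $h^{j-1}$ for a nearly uniform cluster of width $h$ with fewer nodes than frequencies. Inequality \eqref{eq:taylor} below is an elementary form of their upper bound. Lower bounds by Lagrange interpolation go back to Gautschi \cite{Gau}; see also \cite{TW,SU}. What we add is the use of a cluster of all $m$ nodes to prove divergence, and the matching bound through the largest gaps. We know of no earlier statement of the threshold $m=2N$.

\subsection{Notation and Organization}
The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\pA^\dagger$ for the pseudoinverse. Nodes are regarded as points of the circle $\mathbb R/\mathbb Z$. They divide it into $m$ arcs, whose lengths we call the \emph{gaps}.

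Section \ref{sec:2} states the results and Section \ref{sec:3} concludes. The theorems are proved in Appendix \ref{app:A}, starting with the main one. Appendix \ref{app:B} contains the proofs of the proposition and the corollary.

\section{Non-asymptotic Analysis}\label{sec:2}
In both models the nodes are almost surely distinct. The leading $r\times r$ block of $\pA$ is then an invertible Vandermonde matrix up to unimodular row factors, so $\pA$ has rank $r$.

We recall the usual risk identity \cite[Theorem 1]{XS}. The two terms of
\[
\hx-\px=\pA^\dagger\pe-(\pI_N-\pA^\dagger\pA)\px
\]
are orthogonal, and $\pI_N-\pA^\dagger\pA$ is an orthogonal projection of rank $N-r$. Hence
\begin{equation}\label{eq:risk}
R=\frac{\epsilon^2}{m}\,\mbE\Big[\sum_{i=1}^r\sigma_i^{-2}\Big]+N-r .
\end{equation}
The sum lies between $\sigma_r^{-2}$ and $r\sigma_r^{-2}$, so the two assertions in \eqref{eq:claim} are equivalent. If $r=1$, then $\sigma_1^2=mN$ and the risk is finite.

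\subsection{Sample model (a)}
The main theorem is the following. Its proof handles all negative moments at once.

\begin{theorem}\label{thm:div}
Under model (a), let $r\ge2$ and $p\ge\frac{m-1}{r-1}$. Then $\mbE[\sigma_r^{-p}]=+\infty$. In particular,
\[
\mbE[\sigma_r^{-2}]=+\infty\quad\text{and}\quad R=+\infty\qquad\text{whenever } 2\le m\le 2N-1 .
\]
\end{theorem}

To see that no case has been left out, we need a lower bound on $\sigma_r$. Only the largest gaps enter it.

\begin{proposition}\label{pro:gap}
Let $r\ge2$, and let $\gamma_1\ge\dots\ge\gamma_m$ be the gaps of any $m$ distinct nodes. Then
\[
\sigma_r\ge\gamma_2\gamma_3\cdots\gamma_r .
\]
\end{proposition}

Integrating this bound gives the converse of Theorem \ref{thm:div}.

\begin{theorem}\label{thm:fin}
Under model (a), let $r\ge2$ and $0<p<\frac{m-1}{r-1}$. Then
\[
\mbE[\sigma_r^{-p}]\le m!\,\Big(1-\frac{p(r-1)}{m-1}\Big)^{-(m-1)} .
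\]
Consequently, $R$ is finite for every pair $(m,N)$ outside the range $2\le m\le 2N-1$.
\end{theorem}

For example, $N=3$ and $m=6$ give $\mbE[\sigma_3^{-2}]\le 6!\cdot5^5$, which contradicts the unrestricted form of \eqref{eq:claim}. The simulation of model (a) in \cite{XS} uses $m=33$ and $N=41$, and so lies in the divergent range.

\subsection{Sample model (b)}
\subsubsection{Jitter over a whole cell}
For $T=1/m$, divergence is asserted in \cite[Theorem 8]{XS}, again without a condition on $m$ and $N$. Here the exact range is smaller.

\begin{theorem}\label{thm:full}
Under model (b) with $T=1/m$, we have $R=+\infty$ if and only if $2\le m\le N$.
\end{theorem}

\subsubsection{Equidistant nodes and small jitter}
Write $N=am+b$ with integers $a\ge 0$ and $0\le b<m$. If $m\ge N$, put $\theta_1=\dots=\theta_r=m$. If $m<N$, put $\theta_i=m(a+1)$ for $i\le b$ and $\theta_i=ma$ for $b<i\le r$. As in \cite{XS}, we compare $\pA$ with the matrix of a regular grid by Weyl's inequality. We place that grid at the centres of the jitter intervals, which halves the largest displacement.

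\begin{theorem}\label{thm:small}
Let $t_l=\frac{l-1}{m}+\delta_l$ with arbitrary $\delta_l\in[0,T]$, and put $\rho=\pi T\sqrt{mN(N^2-1)/12}$. Then $|\sigma_i-\sqrt{\theta_i}|\le\rho$ for $1\le i\le r$. If $\rho<\sqrt{\theta_r}$, then
\[
\frac{\epsilon^2}{m}\sum_{i=1}^r\frac1{(\sqrt{\theta_i}+\rho)^2}
\le R-(N-r)\le
\frac{\epsilon^2}{m}\sum_{i=1}^r\frac1{(\sqrt{\theta_i}-\rho)^2}.
\]
\end{theorem}

At $T=0$ this is the equidistant formula of \cite[Theorem 10]{XS}. To compare with their bounds for random jitter, let $\alpha^2=m$ if $m\ge N$ and $\alpha^2=m(a+1)$ otherwise, with $\alpha>0$, and set
\begin{gather*}
\beta=\pi\sqrt m\,N^{3/2}T,\qquad \eta=2\alpha\beta+\beta^2,\\
S_1=\sum_{k\in\Gamma\setminus\{0\}}\Big(2-\frac{\sin 2\pi kT}{\pi kT}\Big),\qquad
\tau=2\alpha\sqrt{mS_1}+mS_1 .
\end{gather*}

\begin{corollary}\label{cor:small}
Under model (b), if $\eta<\theta_r$, then every realization satisfies $|\sigma_i^2-\theta_i|\le\tau$ for $1\le i\le r$.
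\end{corollary}

The condition $\eta<\theta_r$ is the smallness hypothesis on $T$ in \cite[Theorem 15]{XS}. The lower bound of that theorem is \eqref{eq:risk} with $\theta_i+\tau$ in place of $\sigma_i^2$. Its upper bound replaces $\sigma_i^{-2}$ by a convex combination of $(\theta_i-t_0)^{-1}$ and $(\theta_i-\eta)^{-1}$, for a parameter $t_0\in(\tau,\eta)$. Both bounds therefore follow from Corollary \ref{cor:small}, without the Jensen and Bernstein inequalities used there.

\section{Conclusions}\label{sec:3}
Under independent uniform sampling, all nodes fall within distance $h$ of the first with probability of order $h^{m-1}$. On this event $\sigma_r^{-2}$ is at least of order $h^{-2(r-1)}$. Comparing the two exponents proves the divergence theorem in every case in which it holds. The expected risk is finite from $m=2N$ onwards, whereas $m=N+1$ suffices with one random node in each cell. The bound in Theorem \ref{thm:fin} is meant only to decide finiteness, and we do not determine the size of the risk near $m=2N$.

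\appendix

\section{Proof of Main Theorems}\label{app:A}

\subsection{Proof of Theorem \ref{thm:div}}
\begin{proof}
The space $(\ker\pA)^\perp$ has dimension $r$, so it contains a unit vector $\pv$ satisfying the $r-1$ linear conditions
\[
f_{\pv}^{(j)}(t_1)=0,\qquad 0\le j\le r-2 .
\]
By Cauchy--Schwarz, $|f_{\pv}^{(r-1)}|\le C:=\sqrt N(2\pi q)^{r-1}$ everywhere. Taylor's formula then gives $|f_{\pv}(t_1+s)|\le C|s|^{r-1}$ for all real $s$.

Write $t_l\equiv t_1+u_l\pmod 1$ with $u_l\in[-\frac12,\frac12)$. The vector $\pu=(u_2,\dots,u_m)$ is uniform on $Q=[-\frac12,\frac12)^{m-1}$. Since $\pv\perp\ker\pA$,
\begin{equation}\label{eq:taylor}
\sigma_r^2\le\|\pA\pv\|^2=\sum_{l=2}^m|f_{\pv}(t_1+u_l)|^2\le C^2\|\pu\|^{2(r-1)} .
\end{equation}
Therefore
\[
\mbE[\sigma_r^{-p}]\ge C^{-p}\int_Q\frac{\mrd\pu}{\|\pu\|^{p(r-1)}}=+\infty ,
\]
because the exponent $p(r-1)$ is at least the dimension $m-1$.

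If $2\le m\le 2N-1$, then $r\ge2$ and $m\le 2r-1$. So $p=2$ is allowed, and \eqref{eq:risk} gives $R=+\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fin}}
\begin{proof}
Put $\kappa=p(r-1)/(m-1)<1$. The geometric mean of $\gamma_2,\dots,\gamma_r$ is at least that of $\gamma_2,\dots,\gamma_m$. List the gaps in circular order as $g_1,\dots,g_m$, starting from $t_1$. By Proposition \ref{pro:gap},
\[
\sigma_r^{-p}\le(\gamma_2\cdots\gamma_m)^{-\kappa}\le\sum_{i=1}^m\prod_{l\ne i}g_l^{-\kappa}.
\]
The $g_l$ are the spacings of $m-1$ independent uniform points in $[0,1]$. The order statistics of these points have density $(m-1)!$ on their support, and any $m-1$ of the spacings arise from them by an affine map of determinant $\pm1$. Thus $(g_l)_{l\ne i}$ has density at most $(m-1)!$ on $[0,1]^{m-1}$, and
\[
\mbE[\sigma_r^{-p}]\le m\,(m-1)!\,\Big(\int_0^1g^{-\kappa}\,\mrd g\Big)^{m-1}=\frac{m!}{(1-\kappa)^{m-1}} .
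\]
Outside the range $2\le m\le2N-1$, either $r=1$, or $r=N\ge2$ and $m\ge2N$. The first case was settled after \eqref{eq:risk}. In the second, $p=2$ is allowed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}
\begin{proof}
We may assume $r\ge2$. With indices modulo $m$, the gaps are $g_l=(\frac1m-\delta_l)+\delta_{l+1}$. Each is a sum of two independent uniform variables on $(0,\frac1m)$, so
\begin{equation}\label{eq:onegap}
\mbE[g_l^{-\kappa}]=m^2\int_0^{1/m}\!\!\int_0^{1/m}\frac{\mrd u\,\mrd v}{(u+v)^{\kappa}}<\infty
\quad\Longleftrightarrow\quad\kappa<2 .
\end{equation}

If $m\le N$, then $\sigma_r=\min_{\|\pw\|=1}\|\pA^*\pw\|$. Taking $\pw=(1,-1,0,\dots,0)/\sqrt2$, as in \cite{XS}, gives $\sigma_r\le2\pi q\sqrt N\,g_1$. Hence $R=+\infty$ by \eqref{eq:onegap}.

If $m>N$, put $\kappa=2r/m<2$. Proposition \ref{pro:gap} and $\gamma_1\le1$ give
\[
\sigma_r\ge\gamma_1\cdots\gamma_r\ge(g_1\cdots g_m)^{r/m}.
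\]
Since $g_l+g_{l+1}>\frac1m$, no two gaps smaller than $\frac1{2m}$ are adjacent. It follows that
\[
\sigma_r^{-2}\le(2m)^{\kappa m}\sum_S\prod_{l\in S}g_l^{-\kappa},
\]
where $S$ runs over the subsets of $\mathbb Z/m\mathbb Z$ with no two adjacent elements, including the empty set. The factors of each product depend on disjoint pairs of jitters, so they are independent. By \eqref{eq:onegap}, each product has finite expectation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}
\begin{proof}
For the nodes $\frac{l-1}m$, the inner product of columns $k$ and $k'$ is $m$ if $k\equiv k'\pmod m$, and zero otherwise. The Gram matrix thus splits into constant blocks, one for each residue class that meets $\Gamma$. A block of size $d$ has the single nonzero eigenvalue $md$. The nonzero eigenvalues are therefore $\theta_1,\dots,\theta_r$.

Shifting all nodes by $T/2$ multiplies the columns by unimodular constants. So the matrix $\pB$ of the shifted grid has singular values $\sqrt{\theta_i}$. Moreover, $|A_{l,k}-B_{l,k}|\le2\pi|k|\,|\delta_l-T/2|\le\pi|k|T$. By Weyl's inequality for singular values,
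\[
|\sigma_i-\sqrt{\theta_i}|^2\le\|\pA-\pB\|^2\le\|\pA-\pB\|_F^2\le m\sum_{k\in\Gamma}(\pi kT)^2=\rho^2 .
\]
The bounds on $R$ follow from \eqref{eq:risk}.
\end{proof}

\section{Proof of the Proposition and the Corollary}\label{app:B}

\subsection{Proof of Proposition \ref{pro:gap}}
\begin{proof}
Put $G=\gamma_2\cdots\gamma_r$. Cut the circle in a largest gap, so that the nodes lie in a real interval of length $1-\gamma_1$. Let $h_1,\dots,h_{r-1}$ be the $r-1$ largest remaining gaps, listed from left to right. Their product is $G$, and they split the nodes into $r$ groups. Choose one node from each group, say $s_1<\dots<s_r$.

For $k<j$, one arc between $s_k$ and $s_j$ contains the gap $h_k$, and the other contains the largest gap. The circular distance between these nodes is thus at least $h_k$. For $k>j$, it is likewise at least $h_{k-1}$. Put $z_j=e^{2\pi\mri s_j}$. Since $2\sin\pi d\ge4d$ for $0\le d\le\frac12$,
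\[
\prod_{k\ne j}|z_j-z_k|\ge4^{r-1}G\qquad\text{for every } j .
\]

Let $\pW=(z_j^{k-1})_{j,k=1}^r$. The $j$-th column of $\pW^{-1}$ is the coefficient vector of the Lagrange polynomial
\[
L_j(z)=\prod_{k\ne j}\frac{z-z_k}{z_j-z_k}.
\]
On the unit circle, $|L_j|\le2^{1-r}/G$. By Parseval's identity, the same bound holds for the norm of that column. Hence $\|\pW^{-1}\|\le\sqrt r\,2^{1-r}/G\le1/G$.

Up to unimodular row factors, $\pW$ is the submatrix of $\pA$ formed by the chosen rows and the first $r$ columns. Deleting rows or columns cannot increase the $r$-th singular value, so $\sigma_r\ge\|\pW^{-1}\|^{-1}\ge G$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:small}}
\begin{proof}
From $\beta^2\le\eta<\theta_r\le mN$ we get $\pi NT<1$. For $k\in\Gamma\setminus\{0\}$, the number $\xi=2\pi|k|T$ therefore lies in $(0,1)$, and
\[
2-\frac{2\sin\xi}{\xi}\ge\frac{\xi^2}{3}-\frac{\xi^4}{60}\ge\frac{\xi^2}{4}=(\pi kT)^2 .
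\]
Summing over $k$ gives $\rho^2\le mS_1$. Since $\theta_i\le\alpha^2$, Theorem \ref{thm:small} yields $|\sigma_i^2-\theta_i|\le2\alpha\rho+\rho^2\le\tau$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} R. F. Bass and K. Gr\"ochenig, Random sampling of multivariate trigonometric polynomials, \emph{SIAM J. Math. Anal.} 36 (2005), 773--795.

\bibitem{XS} H. Xu and Y. Shen, Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models, arXiv:2609.29286 (2026).

\bibitem{TW} G. H. Tucci and P. A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, \emph{J. Theoret. Probab.} 27 (2014); arXiv:1202.3184.

\bibitem{SG} B. Seifert and T. Gasser, Finite-sample variance of local polynomials: analysis and solutions, \emph{J. Amer. Statist. Assoc.} 91 (1996), 267--275.

\bibitem{Mou} J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, \emph{Ann. Statist.} 50 (2022); arXiv:1912.10754.

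\bibitem{Don} D. L. Donoho, Superresolution via sparsity constraints, \emph{SIAM J. Math. Anal.} 23 (1992), 1309--1331.

\bibitem{LL} W. Li and W. Liao, Stable super-resolution limit and smallest singular value of restricted Fourier matrices, \emph{Appl. Comput. Harmon. Anal.} 51 (2021); arXiv:1709.03146.

\bibitem{Bar} A. H. Barnett, How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?, \emph{SIAM Rev.} 64 (2022), 105--131.

\bibitem{BDGY} D. Batenkov, B. Diederichs, G. Goldman and Y. Yomdin, The spectral properties of Vandermonde matrices with clustered nodes, \emph{Linear Algebra Appl.} 609 (2021); arXiv:1909.01927.

\bibitem{Gau} W. Gautschi, On inverses of Vandermonde and confluent Vandermonde matrices, \emph{Numer. Math.} 4 (1962), 117--123.

\bibitem{SU} R. Shah and J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135 (2026).

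\end{thebibliography}

\end{document}
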